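# Correlated Noise Lifts Overlapping Slice Priors Exactly: Dimension-Free Existence and KL Rates for the Schrödinger Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion priors on crossing 2D slices or projections are often combined into a model of a 3D object. The natural target is the multi-marginal Schrödinger bridge, the law closest to a 3D prior that has the prescribed 2D marginals. When the views overlap in cycles, there may be no law with these marginals, even if they agree on every overlap. We prove that this obstruction disappears above a dimension-free noise level.

Suppose that two views share at most one line, each line lies in at most $\Delta$ views, and posterior covariances between lines have a summable profile of total size $\Gamma$. If $\sigma^2>(\Delta+1)\Gamma$, then every locally consistent family of noised 2D priors is *exactly* the family of marginals of a 3D law. The threshold is optimal within a factor of two. The law is the equilibrium of an explicit diffusion that carries the dependence between lines in its noise covariance instead of its drift. The underlying gluing theorem needs neither added noise nor convexity, and its constant is sharp. For noised Gaussian priors, this exact lift and a closed-form surrogate are both within KL divergence $O(D\sigma^{-8})$ of the bridge, where $D$ is the number of voxels. This order is attained for the surrogate.

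## 1 Introduction

Training a diffusion model on volumes is expensive, so many methods assemble a 3D object from 2D diffusion priors. The 2D views may be camera renderings [1], parallel slices [2], or two perpendicular stacks of slices [3]. Chen, Xu and Singh [4] proposed measuring such constructions against the **multi-marginal Schrödinger bridge**. They bounded the KL divergence between a slice-wise reweighting of the prior and this bridge.

Their analysis assumes that some 3D law has the prescribed marginals. Its rate also needs an alignment condition, which forces the limiting reweighting to equal the bridge. This leaves a more basic question.

> When do overlapping 2D diffusion priors define a 3D law at all, and can such a law be constructed from the 2D models alone?

The first half is the classical marginal problem. Agreement on overlaps is necessary. Vorob'ev [5] showed that it is sufficient for all targets only when the overlap pattern is acyclic, and two axial and two coronal slices already form a cycle. The general sufficient conditions we know for cyclic patterns require each target to be within a bounded factor of a product density [6]. They allow only a bounded amount of mutual information in an entire image. We give a condition that allows information proportional to the number of pixels.

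**Why combining scores fails.** In a diffusion sampler, each slice prescribes a drift for each of its lines. A line in two slices receives two prescriptions and can follow only one. Adding or averaging them changes both slice laws. In contrast, a *pair* of distinct lines belongs to at most one slice, so that slice can set the correlation of their noises without conflict. We show that this freedom is enough to reproduce the whole slice law.

### 1.1 The bridge and the overlap-corrected surrogate

Write the object as $\theta=(\theta_v)_{v\in\mathcal V}\in\mathbb R^D$, with blocks $\theta_v\in\mathbb R^{d_v}$ that we call *lines*. A *view* is a set $A\subset\mathcal V$, and it renders $\theta_A=(\theta_v)_{v\in A}$. There are $N$ views and they cover $\mathcal V$. Throughout,

$$|A\cap B|\le1\ \text{ for distinct views},\qquad |A|\le n,\qquad \deg v:=\#\{A:v\in A\}\le\Delta. \tag{1}$$

Each view has a target law $q_A$. The targets are *locally consistent* if all views containing $v$ give $\theta_v$ the same law $\nu_v$. A *lift* is a law on $\mathbb R^D$ whose marginal on every view is the target.

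A diffusion model at noise level $\sigma$ represents $q_A^\sigma=q_A*\mathcal N(0,\sigma^2I)$. These are the laws queried by the sampler of [4]. Given a Gaussian prior $p_0$ with precision matrix $\Lambda$, the bridge at this noise level is

$$P^\star_\sigma=\arg\min\big\{\mathrm{KL}(Q\|p_0):Q\text{ is a lift of }(q_A^\sigma)_A\big\}. \tag{2}$$

Translate coordinates so that the targets have mean zero. Set $K_{uv}=-\sigma^2\Lambda_{uv}$ if no view contains both $u$ and $v$, and $K_{uv}=0$ otherwise. Our surrogate is

$$\Pi_\sigma(\theta)\ \propto\ \exp\Big(\frac{\langle\theta,K\theta\rangle}{2\sigma^2}\Big)\prod_Aq_A^\sigma(\theta_A)\prod_v\nu_v^\sigma(\theta_v)^{1-\deg v}. \tag{3}$$

Like the surrogate of [4], it reweights $p_0$ by functions of single views. The last product removes the repeated counting of shared lines.

**Running examples.** For two perpendicular stacks in an $n\times n\times n$ volume, the blocks are the $n^2$ lines where slices cross, and $\Delta=2$. Parallel slices are the case of one block per view.

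Tomography also satisfies (1). Take zero-sum volumes on $\mathbb F_p^3$, with $p$ prime. An X-ray projection reveals the Fourier coefficients on a plane through the origin, and two such planes meet in one line. The blocks are the central lines with the origin removed, and $\Delta$ is the largest number of coplanar viewing directions.

### 1.2 Proof strategy and main results

For $X\sim q_A$ and $Y=X+\sigma Z$ with $Z$ standard Gaussian, define

$$\Gamma=\max_{A,\ u\in A}\ \sum_{v\in A}\sup_y\|\mathrm{Cov}(X_u,X_v\mid Y=y)\|,\qquad \Gamma_{\rm op}=\max_A\sup_y\|\mathrm{Cov}(X\mid Y=y)\|. \tag{4}$$

Matrix norms are operator norms, so $\Gamma_{\rm op}\le\Gamma$. Both quantities concern one 2D model at a time. A bound on $\Gamma$ is our analogue of the summable screening profile of [4].

**Informal Theorem 1 (Exact lifting).** If the targets are locally consistent and $\sigma^2>(\Delta+1)\Gamma$, then the bridge exists, and an explicit diffusion converges to an exact lift $P_\sigma$. The same holds if $\sigma^2\gtrsim\Delta\,\Gamma_{\rm op}\log(2n)$. For $\Delta\ge2$, there are targets with no lift for which $\sigma^2/\Gamma$ is arbitrarily close to $(\Delta+1)/2$.

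**Informal Theorem 2 (Noise-level rate).** Suppose also that $p_0$ is a Gaussian of covariance at most $\Gamma I$, noised at level $\sigma$. For $\sigma^2\gtrsim\Delta\Gamma$,

$$\mathrm{KL}(P_\sigma\|P_\sigma^\star)+\mathrm{KL}(P^\star_\sigma\|\Pi_\sigma)=O\big(D\,(\Delta\Gamma/\sigma^2)^4\big).$$

Our **contributions** are as follows. **(a) A gluing theorem.** In §2 we solve the marginal problem under a weak-dependence condition with the sharp constant $1/\Delta$. **(b) A dimension-free noise threshold.** In §3 we verify this condition from the Jacobians of the 2D denoisers and give obstructions below the threshold. **(c) A rate without alignment.** In §4 we use the exact lift to compare surrogate and bridge. Feasibility, dual potentials and alignment are not assumed.

## 2 Correlated noise glues the slices

We first represent one target as the equilibrium of a diffusion in which every line follows its own Langevin equation. We then add these representations. No noise level is involved in this section.

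**Setup.** The targets are locally consistent and have positive $C^1$ densities. Each line score $b_v=\nabla\log\nu_v$ is locally Lipschitz and satisfies $\langle b_v(x),x\rangle\le C(1+|x|^2)$. Write $b(\theta)=(b_v(\theta_v))_v$, and let $b_A$ be its restriction to $A$. For a matrix field $M$, put $(\operatorname{div}M)_j=\sum_i\partial_iM_{ij}$ and $\operatorname{sym}M=(M+M^\top)/2$.

**Definition 2.1 (Transport kernel).** *A transport kernel for $q_A$ is a bounded $C^1$ matrix field $M_A(\theta_A)$ such that*

$$(M_A)_{vv}=I\quad(v\in A),\qquad \operatorname{div}(q_AM_A)=q_A\,b_A. \tag{5}$$

Column $v$ of $M_A$ describes how to move the other lines when line $v$ moves, so that they keep their conditional law.

Let $R_A=M_A-I$, extended by zeros to a $D\times D$ matrix. Let $K$ be any constant symmetric matrix with $K_{uv}=0$ whenever a view contains both $u$ and $v$. Taking $K=0$ is enough for existence. Define

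$$\bar M=I+K+\sum_AR_A,\qquad d\theta_t=b(\theta_t)\,dt+\sqrt{2\operatorname{sym}\bar M(\theta_t)}\;dB_t. \tag{6}$$

**Theorem 2.2 (Gluing).** *Suppose each target has a transport kernel with $\sup\|M_A-I\|\le\eta$, and that $\|K\|+\Delta\eta<1$. Then (6) has a unique invariant law $P$, and its law converges to $P$ in total variation from every starting point. The law $P$ is a lift of $(q_A)$.*

*Conversely, for every $\Delta\ge2$ and $\eta\in(1/\Delta,1)$, there are targets that have such kernels and have no lift.*

*Proof sketch.* The norm condition makes $\operatorname{sym}\bar M$ positive definite. By (1), its restriction to a view $A$ is $\operatorname{sym}M_A(\theta_A)$. Hence each view is a Markov process by itself, and (5) says that its equilibrium is $q_A$. See Appendix A. □

**The scalar case.** For two scalar variables with conditional distribution function $F(y\mid x)$, one can take $M_{yx}=-\partial_xF(y\mid x)/q(y\mid x)$, and symmetrically for $M_{xy}$. This is the slope of the conditional quantile curve through $(x,y)$. So, under the regularity above, three bivariate laws with matching margins are compatible whenever their quantile slopes are bounded in absolute value by some $\eta<1/2$. The margins may be multimodal.

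## 3 The denoiser controls the transport kernel

The denoiser $m_A(y)=\mathbb E[X\mid Y=y]$ has Jacobian $J_A(y)=\sigma^{-2}\mathrm{Cov}(X\mid Y=y)$. We use either of two conditions. Each involves a constant $\ell<1$ and comes with a value of $\eta$.

**(S) Screening.** For all $A$ and $u\in A$, $\sum_{v\in A}\sup_y\|J_A(y)_{uv}\|\le\ell$. Put $\eta=\ell/(1-\ell)$.

**(L) Lipschitz denoisers.** For all $A$ and $y$, $\|J_A(y)\|\le\ell$. Put

$$\delta=\frac{\ell}{2\sqrt{1-\ell}},\qquad \eta=(1+\delta)^{\lceil\log_2n\rceil}-1.$$

The clean targets may be discrete or singular.

**Proposition 3.1 (Kernel bound).** *Under (S) or (L), each $q_A^\sigma$ has a transport kernel with $\sup\|M_A-I\|\le\eta$. All derivatives of this kernel are bounded.*

*Proof sketch.* We move a conditional law by solving a Poisson equation for its Langevin generator. The resulting velocity is an average of solutions to a damped linear ODE, which we bound path by path. Under (S) we condition on one line at a time. Under (L) we split the view in half recursively. See Appendix B. □

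**Theorem 3.2 (Exact lifting).** *Let the targets be locally consistent and satisfy (S) or (L) with $\Delta\eta<1$. Then the bridge $P_\sigma^\star$ exists for every nondegenerate Gaussian prior.*

*For any $K$ as in §2 with $\|K\|<1-\Delta\eta$, the diffusion (6) built from $(q_A^\sigma)$ converges to a lift $P_\sigma$. The law $\mu_t$ of any view $A$ satisfies*

$$\chi^2(\mu_t\|q_A^\sigma)\le e^{-2(1-\eta)(1-\ell)t/\sigma^2}\,\chi^2(\mu_0\|q_A^\sigma). \tag{7}$$

*The hypothesis holds in each of the following cases:*

- *(a) $\sigma^2>(\Delta+1)\,\Gamma$;*
- *(b) $\sigma^2>\big(1+\tfrac{2\Delta+1}{4}\lceil\log_2n\rceil\big)\,\Gamma_{\rm op}$;*
- *(c) $n=2$ and $\sigma^2>\tfrac12\big(1+\sqrt{1+\Delta^2}\big)\,\Gamma_{\rm op}$.*

*Proof sketch.* Combine Theorem 2.2 and Proposition 3.1. An entropy estimate shows that the lift has finite KL divergence from the prior. See Appendix C. □

For example, two perpendicular stacks in a $256^3$ volume can be lifted once $\sigma^2>11\,\Gamma_{\rm op}$. Strongly log-concave targets with parameter $\alpha$ have $\Gamma_{\rm op}\le1/\alpha$ in every dimension. The construction also gives a result at zero noise.

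**Corollary 3.3 (Log-concave pairs).** *Let $n=2$, and let the targets $q_A\propto e^{-V_A}$ be locally consistent, with $V_A\in C^2$ and $I\preceq\nabla^2V_A\preceq\kappa I$. A lift exists if $(\kappa-1)/(2\sqrt\kappa)\le1/\Delta$.*

For three random vectors with prescribed pair laws, $\kappa\le(3+\sqrt5)/2\approx2.618$ therefore suffices in all dimensions. The Gaussian example in Appendix A has no lift when $\kappa>3$.

**Proposition 3.4 (Obstructions).**

*(i) For $\Delta\ge2$ and $1<r<(\Delta+1)/2$, there are locally consistent targets with $n=2$ and $\sigma^2/\Gamma=\sigma^2/\Gamma_{\rm op}=r$ such that $(q^\sigma_A)$ has no lift.*

*(ii) For two perpendicular stacks of side $n\ge2$, there are locally consistent targets with $\mathbb Ee^{\langle t,X\rangle}\le e^{|t|^2/2}$ for all $t$, such that $(q_A^\sigma)$ has no lift whenever $1+\sigma^2<\sqrt n/8$.*

The proof is in Appendix D. By (i), the constant in (a) is optimal within a factor of two, and the constant in (c) is optimal within an additive $1/(4\Delta)$. By (ii), a bound on the unconditional covariance, or even a sub-Gaussian bound, cannot replace the posterior bounds in (4).

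## 4 The lift and the surrogate are close to the bridge

The bridge is also the lift closest to $\Pi_\sigma$ in KL divergence. So any lift that is close to the surrogate bounds the bridge–surrogate gap. We use $P_\sigma$, with the matrix $K$ of §1.1 in (6).

**Theorem 4.1 (KL bound).** *Let the targets be locally consistent and satisfy (S) or (L). If $\varepsilon:=\|K\|+\Delta\max(\eta,\ell)<1$, then*

$$\mathrm{KL}(P_\sigma\|P^\star_\sigma)+\mathrm{KL}(P_\sigma^\star\|\Pi_\sigma)\le2D\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^4. \tag{8}$$

*Proof sketch.* The surrogate is invariant for a diffusion with the same noise as (6) and a different drift. The first-order terms in the drift difference cancel by (5). The remaining terms can be bounded under $P_\sigma$, because its marginals are known exactly. See Appendix C. □

**Corollary 4.2 (Noise-level rate).** *Let the targets be locally consistent, and let $p_0=\mathcal N(\mu,\Sigma_0+\sigma^2I)$ with $0\preceq\Sigma_0\preceq\Gamma I$. If $\sigma^2>(2\Delta+1)\Gamma$, the left side of (8) is at most*

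$$2D\left(\frac{2\Delta\Gamma}{\sigma^2-(2\Delta+1)\Gamma}\right)^4. \tag{9}$$

For $N$ views of dimension $d$, and bounded $\Delta$ and $\Gamma$, this is $O(Nd\,\sigma^{-8})$.

**A Gaussian example attains the rate.** Take three blocks in $\mathbb R^d$, with the three pairs as views. Let each target be the law of $(Z,Z)/\sqrt2$, and let $p_0=\mathcal N(0,\sigma^2I)$. Then $\Gamma\le1$, and

$$\mathrm{KL}(P_\sigma^\star\|\Pi_\sigma)\sim\tfrac3{32}\,d\,\sigma^{-8}\qquad(\sigma\to\infty). \tag{10}$$

Disjoint copies show that the linear dependence on $N$ is also necessary.

The overlap correction matters here. Let $p_{0,A}$ denote the prior marginal. Every tempered product $p_0\prod_A(q_A^\sigma/p_{0,A})^{c_A}$ has error of order at least $d\sigma^{-4}$, whatever the weights $c_A$. Appendix D verifies both claims.

**Priors that disagree on overlaps.** Separately trained models are only approximately consistent. In that case, choose $\nu_v^\sigma$ to be the line marginal of any one view containing $v$. Build each $M_A$ from $q_A^\sigma$ and its own line marginals $q^\sigma_{A,v}$, and run (6) with $b_v=\nabla\log\nu_v^\sigma$.

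**Proposition 4.3 (Errors stay local).** *Under (S) or (L) with $\|K\|+\Delta\eta<1$, this diffusion has an invariant law $P$, whose marginal on each view $A$ satisfies*

$$\mathrm{KL}(P_A\|q_A^\sigma)\le\frac{\sigma^2}{2(1-\ell)(1-\eta)^2}\sum_{v\in A}\int\Big|\nabla\log\frac{\nu_v^\sigma}{q^\sigma_{A,v}}\Big|^2d\nu_v^\sigma. \tag{11}$$

A slice pays only for disagreement on its own lines. Errors do not accumulate around cycles.

## 5 Related work

**The marginal problem.** Vorob'ev [5] characterized the overlap patterns for which local consistency always suffices. Kellerer [7] gave a general dual criterion, which quantifies over all test functions. Compatibility of three bivariate laws is a standard problem in dependence modeling [8], and the Gaussian case is positive semidefinite matrix completion.

The closest sufficient condition is that of Gladkov, Kolesnikov and Zimin [6]. They construct lifts when the densities relative to a product measure have upper and lower bounds with a small enough ratio. That hypothesis excludes correlated Gaussians and deteriorates under products. Conditions (S) and (L) are unchanged when each line is enlarged by taking independent copies of the targets. For point processes, Kuna, Lebowitz and Speer [9] prove realizability of prescribed correlations at low density.

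**Correlated noise.** Joint Markov processes with prescribed Markov components are studied as Markov copulae [10]. State-dependent correlation has been used to give two Brownian motions a prescribed copula [11]. Du et al. [2] correlate diffusion noise across parallel slices to improve continuity. To our knowledge, superposing such correlations to solve a cyclic marginal problem is new.

**Analytic tools.** Our kernels use Moser's method of transporting densities [12] and the Helffer–Sjöstrand representation [13]. Equation (5) resembles the definition of a Stein kernel [14]. The additional requirement that the diagonal blocks equal the identity is what allows gluing. Lemma C.1 is a version of a known estimate for invariant measures [15].

**Lifting 2D priors.** The product in (3) is the Bethe form, used for diffusion models in DiffCollage [16]. The bounds of [4] concern fixed marginals as $\sigma\to0$, under alignment. Ours concern the noised marginals above a threshold, with the KL divergence between bridge and surrogate taken in the other direction. Tachella, Chen and Davies [17] study the complementary question of identifiability when a low-dimensional signal model is known to exist.

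## 6 Conclusions

Weakly dependent slice laws that agree on shared lines always fit together, in every dimension and around any number of cycles. Diffusion noise brings screened targets into this regime at an explicit level. A correlated-noise diffusion then matches every marginal exactly, and it gives a sharp-order bound on the distance from a closed-form surrogate to the bridge. Below the threshold, Proposition 3.4 shows that an annealing schedule can lose its target altogether.

**Open questions.** Three full perpendicular stacks violate (1), because their shared lines intersect, and our theorem does not cover them. We do not know whether the logarithm in Theorem 3.2(b) is needed. We have not analyzed time discretization of (6) or the cost of evaluating the kernels.

## A Standard tools and proof of the gluing theorem

We use three classical facts.

**(F1) Elliptic diffusions** [18, 19, 20]. Let $Lf=\langle a,\nabla^2f\rangle+\langle b,\nabla f\rangle$. Assume $a$ is symmetric, bounded, locally Lipschitz and uniformly positive definite. Assume $b$ is locally Lipschitz with $\langle b(x),x\rangle\le C(1+|x|^2)$. Then:

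- The martingale problem is well posed, the process does not explode, and its semigroup preserves bounded continuous functions.
- A probability law $\mu$ is invariant if and only if $\int Lf\,d\mu=0$ for all $f\in C_c^\infty$.
- An invariant law, if it exists, is unique and attracts every initial law in total variation. It has a positive continuous density in $W^{1,2}_{\rm loc}$.

**(F2) Strong log-concavity** [21, 22]. If $-\nabla^2\log\pi\succeq\alpha I$ with $\alpha>0$, the same holds for the marginals of $\pi$. Moreover,

$$\mathrm{Var}_\pi f\le\frac1\alpha\int|\nabla f|^2d\pi,\qquad \mathrm{KL}(\mu\|\pi)\le\frac1{2\alpha}\int\Big|\nabla\log\frac{d\mu}{d\pi}\Big|^2d\mu.$$

**(F3) Entropy projection** [23]. Let $\mathcal C$ be a convex set of laws, closed in total variation, that contains a law with finite $\mathrm{KL}(\cdot\|p_0)$. Then this divergence has a unique minimizer $P^\star$ over $\mathcal C$. Every $Q\in\mathcal C$ satisfies

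$$\mathrm{KL}(Q\|p_0)\ge\mathrm{KL}(Q\|P^\star)+\mathrm{KL}(P^\star\|p_0).$$

*Proof of Theorem 2.2.* Each line lies in at most $\Delta$ views. So for $\xi,\xi'\in\mathbb R^D$,

$$\Big|\sum_A\langle\xi,R_A\xi'\rangle\Big|\le\eta\sum_A|\xi_A||\xi'_A|\le\Delta\eta\,|\xi||\xi'|.$$

Therefore

$$\|\bar M-I\|\le\|K\|+\Delta\eta<1, \tag{12}$$

and (F1) applies to (6).

Fix a view $A$. For $B\ne A$, the matrix $R_B$ has nonzero blocks only at pairs $u\ne v$ in $B$. By (1), no such pair lies in $A$. The matrix $K$ also vanishes on $A\times A$. Hence the $A\times A$ submatrix of $\bar M(\theta)$ is $M_A(\theta_A)$.

By Itô's formula, $\theta_A$ solves the martingale problem for

$$L_Af=\langle M_A,\nabla^2f\rangle+\langle b_A,\nabla f\rangle=q_A^{-1}\,\nabla\cdot(q_AM_A\nabla f), \tag{13}$$

where the second equality is (5). Thus $\int L_Af\,dq_A=0$ for $f\in C_c^\infty$. By (F1), the law of $\theta_A$ converges to $q_A$ from every initial law.

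The views cover all coordinates, so the laws of $\theta_t$, $t\ge0$, are tight. A weak limit point $P$ of their time averages is invariant, by the Krylov–Bogoliubov argument. Starting the diffusion from $P$ shows that its marginal on $A$ is $q_A$. Uniqueness and convergence follow from (F1).

For the converse, take $\Delta+1$ scalar blocks with all pairs as views. Let each target be a centered Gaussian with unit variances and correlation $-\eta$. Its covariance matrix is a constant transport kernel at distance $\eta$ from $I$. Any lift would satisfy

$$\mathbb E\Big(\sum_v\theta_v\Big)^2=(\Delta+1)(1-\Delta\eta)<0,$$

which is impossible. These targets have condition number $(1+\eta)/(1-\eta)$. □

## B Construction of the transport kernels

Rescaling all coordinates by a common factor does not change the size of a transport kernel. We therefore take $\sigma=1$.

Call a density $q$ *$\ell$-regular* if it is a convolution with a nondegenerate isotropic Gaussian and

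$$J:=I+\nabla^2\log q\quad\text{satisfies}\quad0\preceq J\preceq\ell I.$$

Tweedie's identity $\nabla\log q_A^\sigma(y)=m_A(y)-y$ shows that $q_A^\sigma$ is $\ell$-regular under (S) or (L), with $J=J_A$.

**Lemma B.1 (Regularity).** *If $q$ is $\ell$-regular, so are its marginals. All derivatives of $\log q$ of order at least two are bounded.*

*Proof.* A marginal of a Gaussian convolution is a Gaussian convolution. The bound $J\preceq\ell I$ passes to marginals by (F2). The function $e^{|x|^2/2}\int q(x,y)\,dy$ is an integral of log-convex functions of $x$. It is therefore log-convex, which gives $J\succeq0$ for the marginal.

Write $q=q^0*\mathcal N(0,tI)$. Up to a constant, $z\mapsto\log q(tz)+t|z|^2/2$ is the log-Laplace transform of $e^{-|x|^2/2t}q^0(dx)$. Its Hessian is bounded everywhere. So the exponential tilts of this measure are uniformly sub-Gaussian about their means, and their cumulants of each order $k\ge2$ are uniformly bounded. These cumulants are the $k$th derivatives of the log-Laplace transform. □

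**Lemma B.2 (Moving a conditional law).** *Let $q(x,y)$ be $\ell$-regular with $\ell<1$, and let $q_X$ be its $x$-marginal. There is a bounded smooth matrix field $W$, with all derivatives bounded, such that*

$$\nabla_xq+\operatorname{div}_y(qW)=q\,\nabla\log q_X,\qquad\|W\|\le\delta=\frac{\ell}{2\sqrt{1-\ell}}. \tag{14}$$

*Suppose in addition that $x$ is a single line $v$, and that the matrix $G_{uu'}=\sup\|J_{uu'}\|$ has row sums at most $\ell$. Then the block of $W$ at line $u$ has norm at most $\sum_{k\ge1}(G^k)_{uv}$.*

*Proof.* For fixed $x$, consider the Langevin diffusion

$$dY_t=\nabla_y\log q(x,Y_t)\,dt+\sqrt2\,dB_t,\qquad Y_0=y.$$

Its derivative $Q_t=\partial Y_t/\partial y$ solves $\dot Q_t=-(I-J_{yy})Q_t$, with $J$ evaluated at $(x,Y_t)$. Hence $\|Q_t\|\le e^{-(1-\ell)t}$. Define

$$W(x,y)=\int_0^\infty\mathbb E\big[Q_t^\top J_{yx}(x,Y_t)\big]\,dt. \tag{15}$$

*Smoothness.* Each derivative of $Y_t$ of positive order in $(x,y)$ solves a linear ODE with coefficient $-(I-J_{yy})$. By Lemma B.1, the forcing is a polynomial with bounded coefficients in derivatives of lower positive order. By induction, these derivatives are bounded uniformly in time, starting point and Brownian path.

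Derivatives of $Q_t$ solve equations of the same form, in which each forcing term contains $Q_t$ or a lower derivative of it. Those of order $k$ are therefore $O((1+t)^ke^{-(1-\ell)t})$. We may thus differentiate (15) any number of times, with bounded results.

*The divergence identity.* Fix a unit vector $e$ in the $x$-space, and let $g(y)=\partial_e\log q(y\mid x)$. This function has conditional mean zero and gradient $J_{yx}e$. Let $T_t$ and $L$ be the semigroup and generator of $Y$.

The function $\phi_s=\int_0^sT_tg\,dt$ satisfies $L\phi_s=T_sg-g$. As $s\to\infty$, we have $\nabla\phi_s\to We$ uniformly. Also $T_sg\to0$ locally uniformly, because it has mean zero and its Lipschitz constant tends to zero. Since $qL\phi_s=\nabla_y\cdot(q\nabla\phi_s)$, we obtain $\nabla_y\cdot(qWe)=-qg$ in distributions, and hence pointwise. This is the identity in (14).

*The norm bounds.* Fix a path and a horizon $s$. For $0\le r\le s$, set

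$$z(r)=\int_{s-r}^s\big(Q_tQ_{s-r}^{-1}\big)^\top J_{yx}(x,Y_t)\,e\,dt.$$

Then $We=\lim_{s\to\infty}\mathbb Ez(s)$. With $J$ evaluated at $(x,Y_{s-r})$,

$$\dot z=-z+J_{yy}z+J_{yx}e,\qquad z(0)=0. \tag{16}$$

Because $\|J-\frac\ell2I\|\le\frac\ell2$,

$$\frac12\frac{d}{dr}|z|^2=-|z|^2+\big\langle(0,z),J(e,z)\big\rangle\le-\Big(1-\frac\ell2\Big)|z|^2+\frac\ell2|z|\sqrt{1+|z|^2}.$$

The right side is negative when $|z|>\delta$. Hence $|z|\le\delta$ throughout, and $\|W\|\le\delta$.

For the last claim, let $\zeta_u=\sup_{r\le s}|z_u(r)|$. Variation of constants in (16) gives

$$\zeta_u\le G_{uv}+\sum_{u'\ne v}G_{uu'}\zeta_{u'}.$$

The row sums of $G$ are less than one, so iterating gives $\zeta_u\le\sum_{k\ge1}(G^k)_{uv}$. □

*Proof of Proposition 3.1.* Write $q=q_A^\sigma$.

Under (S), apply Lemma B.2 with $x=\theta_v$, for each $v\in A$. Put $I$ in the diagonal block of column $v$, and $W$ in the rest of that column. Then (14) is (5). The norm of a block matrix is at most the norm of its matrix of block norms. Since $G$ is symmetric and nonnegative with $\|G\|\le\ell$,

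$$\|M_A-I\|\le\Big\|\sum_{k\ge1}G^k\Big\|\le\frac{\ell}{1-\ell}.$$

Under (L), use induction on the number of lines. For one line, take $M=I$. Otherwise split the lines as evenly as possible into sets $B$ and $C$, with coordinates $x$ and $y$. By Lemma B.1 and induction, the marginals $q_B$ and $q_C$ have kernels $M_B(x)$ and $M_C(y)$. Let $W$ and $W'$ come from Lemma B.2, conditioning on $x$ and on $y$ respectively. Set

$$M=\begin{pmatrix}I&W'\\W&I\end{pmatrix}\begin{pmatrix}M_B&0\\0&M_C\end{pmatrix}.$$

Its diagonal line blocks are identities. Since $M_B$ depends only on $x$, the $B$-components of $\operatorname{div}(qM)$ equal

$$M_B^\top\big(\nabla_xq+\operatorname{div}_y(qW)\big)+q\operatorname{div}M_B=q\,\big(M_B^\top\nabla\log q_B+\operatorname{div}M_B\big)=q\,b_B.$$

The $C$-components are treated in the same way, so $M$ is a transport kernel. Finally,

$$1+\|M-I\|\le(1+\delta)\big(1+\max(\|M_B-I\|,\|M_C-I\|)\big),$$

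and the recursion has depth at most $\lceil\log_2n\rceil$. □

## C Proofs for existence and KL rates

**Lemma C.1 (Comparing equilibria).** *Let $M$ be a bounded $C^1$ matrix field with bounded derivative and $\operatorname{sym}M\succeq\lambda I$, where $\lambda>0$. Let $b$ be Lipschitz. Let $P$ be invariant for $L=\langle M,\nabla^2\rangle+\langle b,\nabla\rangle$, with finite second moment. Let $\pi$ be a density with $\alpha I\preceq-\nabla^2\log\pi\preceq CI$, where $\alpha>0$. Then*

$$\mathrm{KL}(P\|\pi)\le\frac{\mathbb E_P|E|^2}{2\alpha\lambda^2},\qquad E:=\operatorname{div}M+M^\top\nabla\log\pi-b.$$

*Proof.* We have $Lf=\pi^{-1}\nabla\cdot(\pi M\nabla f)-\langle E,\nabla f\rangle$, and $E$ has at most linear growth. Put $\rho=dP/d\pi$ and $h=\log\rho$. By (F1), $h$ is continuous and lies in $W^{1,2}_{\rm loc}$. Invariance gives

$$\int\langle M\nabla f,\nabla h\rangle\,dP=-\int\langle E,\nabla f\rangle\,dP \tag{17}$$

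for $f\in C_c^\infty$. By approximation, it holds for compactly supported $f\in W^{1,2}$.

Let $\tau_k$ be truncation to $[-k,k]$. Let $\zeta_R=\zeta(\cdot/R)$, where $\zeta$ is a smooth compactly supported cutoff with values in $[0,1]$ that equals one on the unit ball. Take $f=\zeta_R\,\tau_k(h)$ in (17).

Two terms contain $\nabla\zeta_R$. The one on the right is $O(k/R)$. For the one on the left, put $\Phi_k(r)=\int_0^r\tau_k(\log s)\,ds$, so that $|\Phi_k(r)|\le kr$. That term equals

$$\int\langle M\nabla\zeta_R,\nabla\Phi_k(\rho)\rangle\,d\pi=-\int\Phi_k(\rho)\big(L\zeta_R+\langle E,\nabla\zeta_R\rangle\big)\,d\pi=O\big(k\,P(|\theta|\ge R)\big).$$

Both terms vanish as $R\to\infty$.

Set $X^2=\int\zeta_R\mathbf 1_{\{|h|<k\}}|\nabla h|^2dP$. The remaining terms give $\lambda X^2\le\|E\|_{L^2(P)}X+o(1)$. Letting $R\to\infty$ and then $k\to\infty$ yields

$$\int|\nabla h|^2dP\le\lambda^{-2}\,\mathbb E_P|E|^2.$$

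Now apply (F2). □

*Proof of Theorem 3.2.* Take $\sigma=1$. The line scores are Lipschitz by Lemma B.1. Proposition 3.1 and Theorem 2.2 give the lift $P_\sigma$. Its second moment is finite because its line marginals are strongly log-concave. Lemma C.1 with $\pi=p_0$ gives $\mathrm{KL}(P_\sigma\|p_0)<\infty$, so the bridge exists by (F3).

For (7), let $f_t$ be the semigroup of $L_A$ applied to $f\in C_c^\infty$. The coefficients are smooth with bounded derivatives, so $f_t$ has bounded first and second derivatives on compact time intervals. By (13) and (F2), with variances taken under $q_A^\sigma$,

$$\frac d{dt}\mathrm{Var}\,f_t=-2\int\langle M_A\nabla f_t,\nabla f_t\rangle\,dq_A^\sigma\le-2(1-\eta)(1-\ell)\,\mathrm{Var}\,f_t.$$

Duality in $L^2(q_A^\sigma)$ gives (7). Undoing the rescaling replaces $t$ by $t/\sigma^2$.

It remains to check the three cases.

(a) Condition (S) holds with $\ell=\Gamma/\sigma^2<1/(\Delta+1)$. This is equivalent to $\Delta\eta<1$.

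(b) Condition (L) holds with $\ell=\Gamma_{\rm op}/\sigma^2$. Since $\delta\le\ell/(2(1-\ell))$,

$$\log(1+\eta)\le\lceil\log_2n\rceil\,\delta\le\frac2{2\Delta+1}<\log\Big(1+\frac1\Delta\Big).$$

(c) Here $\eta=\delta$, and $\Delta\delta<1$ is equivalent to $\ell<2/(1+\sqrt{1+\Delta^2})$. □

*Proof of Corollary 3.3.* Convolve the targets with $\mathcal N(0,tI)$. The Brascamp–Lieb and Cramér–Rao bounds on the posterior covariance show that the new potentials have Hessians between $(1+t)^{-1}I$ and $\kappa(1+\kappa t)^{-1}I$.

After a common rescaling, the new targets are $\ell$-regular with $\ell=1-1/\kappa_t$, where $\kappa_t=\kappa(1+t)/(1+\kappa t)$. Either $\kappa_t<\kappa$ or $\kappa_t=1$. In both cases $\delta=(\kappa_t-1)/(2\sqrt{\kappa_t})<1/\Delta$.

Appendix B and Theorem 2.2 give a lift for each $t>0$. These lifts are tight as $t\to0$, and any weak limit point is a lift of $(q_A)$. □

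*Proof of Theorem 4.1.* Take $\sigma=1$ and drop it from the notation. Let $m_v=\theta_v+b_v$ be the line denoiser and $J_v$ its Jacobian. Extend all vectors and matrices by zeros. From (3),

$$U:=\theta+\nabla\log\Pi=K\theta+\sum_Am_A-\sum_v(\deg v-1)\,m_v. \tag{18}$$

Since $J_v\succeq0$ and $\sum_AJ_A\preceq\Delta\ell I$, we have $-\nabla^2\log\Pi\succeq(1-\varepsilon)I$. This Hessian is also bounded, and $\Pi$ is normalizable. By (12), Lemma C.1 applies to $\bar M$ and $\pi=\Pi$ with $\alpha=\lambda=1-\varepsilon$.

*The drift difference.* Equations (5) and (3) give

$$\operatorname{div}R_A+R_A^\top\nabla\log q_A=b_A-\nabla\log q_A,\qquad\sum_A(b_A-\nabla\log q_A)=b+K\theta-\nabla\log\Pi.$$

Substituting these into the definition of $E$,

$$E=\sum_AR_A^\top(\nabla\log\Pi-\nabla\log q_A)+K(\theta+\nabla\log\Pi)=(\bar M-I)^\top U-\sum_AR_A^\top m_A. \tag{19}$$

*Its size.* Put $S=\sqrt{D/(1-\ell)}$, write $d_A$ for the dimension of view $A$, and let $\|\cdot\|_2$ be the norm in $L^2(P)$. The functions $\theta_v$, $m_v$ and $m_A$ have mean zero, and the last two are $\ell$-Lipschitz. Since $P$ has the exact marginals, (F2) gives

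$$\|\theta\|_2\le S,\qquad\|m_v\|_2^2\le\frac{\ell^2d_v}{1-\ell},\qquad\|m_A\|_2^2\le\frac{\ell^2d_A}{1-\ell}.$$

Vectors $\xi^A$ supported on the views satisfy $|\sum_A\xi^A|^2\le\Delta\sum_A|\xi^A|^2$. Also $\sum_Ad_A\le\Delta D$. Hence

$$\|U\|_2\le\big(\|K\|+(2\Delta-1)\ell\big)S,\qquad\Big\|\sum_AR_A^\top m_A\Big\|_2\le\Delta\eta\,\ell S\le\varepsilon\ell S.$$

By (12) and (19), $\|E\|_2\le\varepsilon(\|K\|+2\Delta\ell)S\le2\varepsilon^2S$. Lemma C.1 now gives

$$\mathrm{KL}(P\|\Pi)\le\frac{2D\varepsilon^4}{(1-\varepsilon)^4}.$$

*Passing to the bridge.* By the definition of $K$, the function $\log(\Pi/p_0)$ is a sum of functions of single views, each of at most quadratic growth. Its expectation is therefore the same finite number under every lift. Subtracting this number from both sides of the inequality in (F3) gives

$$\mathrm{KL}(P\|\Pi)\ge\mathrm{KL}(P\|P^\star)+\mathrm{KL}(P^\star\|\Pi).\qquad\square$$

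*Proof of Corollary 4.2.* Write $\sigma^2\Lambda=I-J_0$, where $0\preceq J_0\preceq(\Gamma/\sigma^2)I$. By (1),

$$K=\Big[J_0+\sum_v(\deg v-1)(J_0)_{vv}\Big]-\sum_A(J_0)_{AA}.$$

Both the bracket and the last sum lie between $0$ and $(\Delta\Gamma/\sigma^2)I$. Hence $\|K\|\le\Delta\Gamma/\sigma^2$.

Condition (S) holds with $\eta=\Gamma/(\sigma^2-\Gamma)\ge\ell$. So $\varepsilon\le2\Delta\Gamma/(\sigma^2-\Gamma)<1$, and (8) gives (9). □

*Proof of Proposition 4.3.* Take $\sigma=1$. Each line of (6) is a Langevin diffusion for $\nu_v^\sigma$. As in Appendix A, tightness gives an invariant law $P$ with these line marginals.

Each view is again a Markov process by itself, so $P_A$ is invariant for $\langle M_A,\nabla^2\rangle+\langle b_A,\nabla\rangle$. Apply Lemma C.1 on this view, with $\pi=q_A^\sigma$, $\alpha=1-\ell$ and $\lambda=1-\eta$. By (5), the components of $E$ are $\nabla\log(q^\sigma_{A,v}/\nu_v^\sigma)$. Undoing the rescaling gives (11). □

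## D Obstructions and the Gaussian example

*Proof of Proposition 3.4.* (i) Take $\Delta+1$ scalar blocks with all pairs as views. Let each target be the law of $(Z,-Z)/\sqrt2$, and let $\sigma^2=r-1$. The posterior covariance is $\sigma^2/(1+\sigma^2)$ times the target covariance. Hence $\Gamma=\Gamma_{\rm op}=\sigma^2/r$.

The noised correlation is $-1/(2r-1)$, which is less than $-1/\Delta$. The variance calculation in Appendix A rules out a lift.

(ii) Choose two slices from each stack, and set every line to zero except their four crossings. In each of the four chosen slices, give the two nonzero lines the law of $(\beta Z,\beta'Z')$. Here $Z,Z'$ are independent standard Gaussians in $\mathbb R^n$, and $\beta$ is an independent fair bit. Take $\beta'=\beta$ in three slices and $\beta'=1-\beta$ in the fourth. These targets are locally consistent and satisfy the stated sub-Gaussian bound.

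Decode the bit of a noised line as $\mathbf 1\{|\theta_v|^2>n(\sigma^2+\frac12)\}$. By Chebyshev's inequality, the error probability is at most $8(1+\sigma^2)^2/n$.

Under any lift, the four decoded bits would satisfy all four relations with probability at least $1-64(1+\sigma^2)^2/n>0$. But no four bits satisfy three equalities and one inequality around a cycle. □

**Verification of (10).** The three targets determine the full covariance, which is $(\sigma^2I_3+\frac12\mathbf 1\mathbf 1^\top)\otimes I_d$. The centered Gaussian with this covariance is a lift and has maximal entropy among lifts. It is therefore the bridge.

Normalize the variances to one, so that the correlation is $\rho=1/(1+2\sigma^2)$. On $\mathbf 1$ and on its orthogonal complement, the bridge covariance has eigenvalues $1+2\rho$ and $1-\rho$. The precision of $\Pi_\sigma$ has corresponding eigenvalues

$$\frac{1-\rho}{1+\rho}\qquad\text{and}\qquad\frac{1+\rho+\rho^2}{1-\rho^2}.$$

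With $t=\rho^2/(1+\rho)$, the products are $1-2t$ once and $1+t$ twice. Thus

$$\mathrm{KL}(P^\star_\sigma\|\Pi_\sigma)=-\frac d2\log(1-3t^2-2t^3)\sim\frac3{32}\,d\,\sigma^{-8}.$$

For the tempered products, write each precision matrix as $\sigma^{-2}(I_3-H)\otimes I_d$. For the bridge, every entry of $H$ equals $p=1/(2\sigma^2+3)$. For a tempered product, each diagonal entry of $H$ is the sum of the two off-diagonal entries in its row.

So some entry of the two matrices differs by at least $p/3$. The Gaussian KL formula then gives a divergence of at least $c\,d\,p^2$ for $\sigma\ge1$, with a universal constant $c>0$. □
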